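# How long does Braess's paradox last? Path removal in affine routing games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verbree and Cherukuri showed that in a single origin–destination routing game with affine costs, removing paths can lower the equilibrium cost only up to a finite demand $D^{\rm BP}$. They observed that this demand can exceed the last breakpoint $D_M$ of the equilibrium. We ask how large $D^{\rm BP}$ is when all slopes are positive. The first part of the paper bounds $D^{\rm BP}$ in terms of $D_M$ and the distance from the heavy-traffic flow to the affine subspaces spanned by paths. It also shows that the path version of the paradox is NP-hard to detect, even with three vertices. The second part finds a sharp threshold for $n$ pairs of parallel links in series, where removing edges never helps. Let the slopes be independent with bounded densities on $[1,\bar\alpha]$, and let the intercepts be independent of them and i.i.d. from a non-degenerate law on $[0,1]$. Then $D_M\le1$, yet $D^{\rm BP}=2^{(1+o(1))n^2}$ with high probability. Moreover, at every demand from $1$ to $2^{n^2-O(n^{7/4})}$, a suitable removal of paths recovers all but a vanishing fraction of the efficiency loss.

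## 1 Introduction

Closing part of a road network can shorten every driver's trip. Whether this effect, known as Braess's paradox (BP) [2], occurs depends on the demand. In the classical example it disappears at the demand where the equilibrium last changes its set of paths, which suggests that BP belongs to the range in which routes are still being adopted and abandoned.

Verbree and Cherukuri [1] study the version of BP in which any set of *paths* may be removed. Two demands stand out in their analysis. The first is the last breakpoint $D_M$, after which the Wardrop equilibrium (WE) evolves affinely. They show how to compute it. The second is the demand $D^{\rm BP}$ after which no removal of paths helps. They prove that it is finite, without giving a bound, and exhibit a network with $D_M=1$ and $D^{\rm BP}=2$.

We ask how far apart these two demands typically are. It turns out that $D^{\rm BP}$ depends on the arithmetic of the cost coefficients. In a series-parallel network with $2n$ edges and random coefficients of order one, it is about $2^{n^2}$, while $D_M\le 1$.

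### Literature review

For the Wheatstone network, the range of demands with BP was described in [3]. Under additional assumptions, a route responsible for BP is abandoned at high demand [4]. The piecewise affine dependence of the WE on the demand is developed in [5] and [1]. The closest result to ours is the finiteness of $D^{\rm BP}$ [1, Proposition 5.17]. We know of no earlier estimate of its size in large networks.

For edge removal, series-parallel networks are immune to BP, although their equilibria can be Pareto inefficient [6]. Immunity to cost and demand reductions has recently been characterized for general strategy systems [7]. Edge removal helps in large random graphs at suitably chosen demands [8], and detecting whether it helps is NP-hard [9]. That hardness result concerns subnetworks, not arbitrary sets of paths.

Removing routes from the options of a navigation system is studied computationally in [10]. Correa, Schulz and Stier-Moses [11] show that, for affine costs, the maximum latency is minimized by a flow whose used paths have equal cost. Its value is therefore the best cost obtainable by path removal. They prove that computing this value is NP-hard. Our hardness result concerns deciding whether it differs from the WE cost at all.

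The exponent $n^2$ also appears in Zuev's count of threshold functions [12]. Counting hyperplanes gives our upper bound. For the lower bound, the cube vertices on one hyperplane must have a convex hull that passes extremely close to a given point. Our construction combines four standard tools:

- sparse approximation by sampling, used for BP in [13];
- pairwise independent linear hashing [14];
- Odlyzko's bound on the number of cube vertices in a subspace [15];
- the second-moment argument for linear forms from metric Diophantine approximation [16].

### Statement of contributions

All results concern one origin–destination pair and affine costs with positive slopes. The first part treats general networks.

1. At a demand $D\ge D_M$, BP occurs exactly when $D<D^{\rm BP}$ (Proposition 4.3). It requires the heavy-traffic flow to be close to, but not in, an affine subspace spanned by paths (Lemma 4.2).
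2. Consider a network with $m$ edges whose path set $\mathcal P$ spans a space of dimension $d$. Let the intercepts lie in $[0,1]$ and the slopes be independent with bounded densities on $[1,\bar\alpha]$. With high probability, $D^{\rm BP}\le\max\{D_M,|\mathcal P|^d m^{O(m)}\}$. The factor $|\mathcal P|^d$ disappears if only edges may be removed (Theorem 4.4).
3. It is NP-hard to detect BP, and to approximate $\log(2+D^{\rm BP})$ within any constant factor, even with three vertices (Theorem 4.5).

The second part contains the main result, Theorem 5.1. For the random series network described in the abstract, the following hold with high probability.

1. We have $2^{n^2-O(n^{7/4})}\le D^{\rm BP}\le2^{n^2}$. Thus the general bound is attained up to a factor $1+o(1)$ in the exponent.
2. At every demand in $[1,2^{n^2-O(n^{7/4})}]$, some removal of paths closes a fraction $1-O(n^{-1/4})$ of the gap between the WE and the social optimum. The removed set depends on the demand.

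### Notation

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $y_J$ for the restriction of $y$ to the coordinates in $J$. The Euclidean norm and distance are $|\cdot|$ and $\operatorname{dist}$. For a positive vector $w$ we put $\langle x,y\rangle_w=\sum_i w_ix_iy_i$, with norm $\|\cdot\|_w$ and distance $\operatorname{dist}_w$. The vector $1/w$ has entries $1/w_i$. Convex and affine hulls are denoted by $\operatorname{conv}$ and $\operatorname{aff}$.

## 2 Model and problem statement

Consider a directed graph with $m\ge2$ edges, parallel edges allowed, and with an origin and a destination. Edge $e$ has cost $\alpha_ey_e+\beta_e$ at flow $y_e$, where $\alpha_e>0$ and $\beta_e\ge0$. We identify each simple origin–destination path with its incidence vector. Let $\mathcal P\subseteq\{0,1\}^m$ be the nonempty set of these paths, and let $d=\dim\operatorname{span}\mathcal P$.

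For nonempty $S\subseteq\mathcal P$, the *modified game* on $S$ allows only the paths in $S$. Its edge flows at demand $D$ form the set $D\operatorname{conv}S$. A WE is a distribution of the demand over $S$ in which every used path is cheapest within $S$. Let $\lambda_S(D)$ be the cost of the used paths, and put
$$\lambda=\lambda_{\mathcal P},\qquad \lambda^*(D)=\min_S\lambda_S(D).$$
Let $\lambda^{\rm opt}(D)$ be the least average cost of a flow of value $D$. Then $\lambda^{\rm opt}\le\lambda^*\le\lambda$.

**Definition 2.1** *(BP and its horizon):* The game is *subject to BP at $D$* if $\lambda^*(D)<\lambda(D)$. The *horizon* $D^{\rm BP}$ is the supremum of these demands, and is $0$ if there are none. •

As in [1], $D_M$ is the least demand such that the set of cheapest paths at the WE of the original game is constant on $(D_M,\infty)$. Our problem is to determine the size of $D^{\rm BP}$.

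## 3 Preliminaries

We use two known results.

**Proposition 3.1** *(Potential of a modified game; [5], [1, Sections 3 and 5.1]):* The WE edge flow $y_S(D)$ is the unique minimizer of the potential $\frac12\|y\|_\alpha^2+\beta\cdot y$ over $D\operatorname{conv}S$. The minimum value $V_S(D)$ satisfies $V_S'=\lambda_S$. The function $\lambda_S$ is continuous and piecewise affine with finitely many pieces.

Since all used paths have the same cost,
$$D\lambda_S(D)=\|y_S(D)\|_\alpha^2+\beta\cdot y_S(D).\tag{1}$$
The *heavy-traffic flow* $p$ is the point of $\operatorname{conv}\mathcal P$ of least $\alpha$-norm. Its optimality condition is
$$\langle p,y\rangle_\alpha\ge D\|p\|_\alpha^2\quad\text{for all }y\in D\operatorname{conv}\mathcal P.\tag{2}$$

**Proposition 3.2** *(Cost on the final interval; [1, Proposition 4.15 and Lemma 4.17]):* For $D\ge D_M$ we have $\lambda(D)=D\|p\|_\alpha^2+\beta\cdot p$.

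## 4 Braess's paradox after the last breakpoint

We start with an example of the mechanism.

**Example 4.1** *(A near coincidence delays the end of BP):* Place two pairs of parallel links in series, and let $0<\epsilon<\frac12$. Both links of the first pair cost $y$. In the second pair, the upper link costs $(\frac12+\epsilon)y$ and the lower link costs $(\frac12-\epsilon)y+1$. Here $D_M<2$. Let $S$ consist of the upper–upper and lower–lower paths. For $D\ge2$,
$$\lambda_S(D)-\lambda(D)=\tfrac23\epsilon(\epsilon D-1),$$
so $D^{\rm BP}\ge1/\epsilon$. The set $S$ forces the two upper links to carry equal flow. Their heavy-traffic shares, $\frac12$ and $\frac12-\epsilon$, almost satisfy this relation. •

### 4.1 Locating the horizon

Call $S$ *tight at $D$* if all its paths have cost $\lambda_S(D)$ under $y_S(D)$. Discarding unused paths makes any set tight without changing $\lambda_S(D)$.

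**Lemma 4.2** *(BP requires a near relation):* Let $D\ge D_M$ be positive and let $S$ be tight at $D$. If $\lambda_S(D)<\lambda(D)$, then
$$0<\operatorname{dist}_\alpha(p,\operatorname{aff}S)<\|\beta\|_{1/\alpha}/D.$$

*Proof.* Write $y=y_S(D)$. The linear function $x\mapsto\langle y,x\rangle_\alpha+\beta\cdot x$ equals $\lambda_S(D)$ on $S$, hence on $\operatorname{aff}S$. By (2) and Proposition 3.2, its value at $p$ is at least $\lambda(D)$. So $p\notin\operatorname{aff}S$.

Next, (1), (2) and Proposition 3.2 give
$$\|y-Dp\|_\alpha^2\le\|y\|_\alpha^2-D^2\|p\|_\alpha^2=D\big(\lambda_S(D)-\lambda(D)\big)+\beta\cdot(Dp-y)<\|\beta\|_{1/\alpha}\|y-Dp\|_\alpha.$$
Since $y/D\in\operatorname{aff}S$, the upper bound follows. ∎

The next result shows that $D^{\rm BP}$ acts as a threshold on the final interval. Its proof is a local form of the affine-extension argument in [1, Lemma 5.12].

**Proposition 4.3** *(BP does not restart after $D_M$):* The function $\lambda^*$ is concave. For $D\ge D_M$, the game is subject to BP at $D$ if and only if $D<D^{\rm BP}$.

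*Proof.* Fix $D>0$. Choose $S$ attaining $\lambda^*(D)$ such that some WE uses every path of $S$. Let $y'$ be the point of $\operatorname{aff}S$ of least $\alpha$-norm, so that $\langle y',x\rangle_\alpha=\|y'\|_\alpha^2$ for all $x\in S$.

For small $|\epsilon|$, the flow $y_S(D)+\epsilon y'$ lies in $(D+\epsilon)\operatorname{conv}S$ and gives all paths of $S$ the same cost. It is therefore a WE, and
$$\lambda^*(D+\epsilon)\le\lambda^*(D)+\epsilon\|y'\|_\alpha^2 .$$
Thus the right slope of $\lambda^*$ never exceeds its left slope. As $\lambda^*$ is continuous and piecewise affine, it is concave.

On $[D_M,\infty)$, the function $\lambda-\lambda^*$ is therefore continuous, convex and nonnegative. It vanishes for large $D$ by Lemma 4.2, because there are finitely many sets $S$. Hence it is nonincreasing, which proves the claim. ∎

**Theorem 4.4** *(Upper bounds on the horizon):* Let the slopes lie in $[1,\bar\alpha]$ and the intercepts in $[0,1]$. For each $K_0>0$ there is a constant $c=c(\bar\alpha,K_0)$ with the following properties.

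1. If the slopes are independent with densities at most $K_0$, then with probability at least $1-2^{-m}$,
$$D^{\rm BP}\le\max\{D_M,\ |\mathcal P|^d\,m^{cm}\}.$$
2. Under the same assumption and with the same probability, no removal of edges lowers the WE cost at a demand above $\max\{D_M,m^{cm}\}$.
3. If instead the slopes are integers, then $D^{\rm BP}\le\max\{D_M,m^{cm}\}$.

*Proof.* There are at most $|\mathcal P|^d$ subspaces of the form $\operatorname{span}S$. By Cramer's rule, the orthogonal complement of each has a basis of integer vectors with entries at most $m!$ in absolute value. Let $\mathcal H$ be the union of these bases.

All paths, and $p$, have net outflow one at the origin. Hence $p\notin\operatorname{aff}S$ implies $p\notin\operatorname{span}S$. Since $\|\cdot\|_\alpha\ge|\cdot|$ and $\|\beta\|_{1/\alpha}\le\sqrt m$, Lemma 4.2 shows that BP at $D>D_M$ requires
$$0<|h\cdot p|<m\cdot m!/D\quad\text{for some }h\in\mathcal H.\tag{3}$$

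Let $F$ be the support of $p$. Every nonnegative unit flow dominates a convex combination of paths, so $p$ minimizes $\|\cdot\|_\alpha$ over all nonnegative unit flows. Being positive on $F$, it also minimizes this norm over signed unit flows on $F$. It is thus the unit electrical current in $F$ with resistances $\alpha_e$.

By Kirchhoff's formula [17, Section II.1], this current is a weighted average of the signed origin–destination paths in the spanning trees $T$ of $F$, with weights $\prod_{e\in F\setminus T}\alpha_e$. Consequently
$$h\cdot p=P_{F,h}(\alpha)/Z_F(\alpha),\qquad 0<Z_F(\alpha)\le(1+\bar\alpha)^m,\tag{4}$$
where the polynomial $P_{F,h}$ has integer coefficients and degree at most one in each variable. For integer slopes, a nonzero numerator has absolute value at least one. With (3), this proves part 3.

For part 1, put $s=1-1/m$. For every real $t$,
$$\mathbb E|\alpha_e-t|^{-s}\le1+K_0\int_{-1}^1|x|^{-s}dx=1+2K_0m.$$
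Let $P$ be a nonzero integer polynomial of degree at most one in each variable. If $P$ depends on $\alpha_e$, write $P=\alpha_eP_1+P_0$. Integrating over $\alpha_e$ gives $\mathbb E|P|^{-s}\le(1+2K_0m)\,\mathbb E|P_1|^{-s}$. By induction, $\mathbb E|P|^{-s}\le(1+2K_0m)^m$.

At most $R=2^mm|\mathcal P|^d$ polynomials occur in (4). By Markov's inequality and a union bound, with probability at least $1-2^{-m}$ every nonzero one satisfies
$$|P_{F,h}(\alpha)|^{-1}\le\big(2^mR(1+2K_0m)^m\big)^{m/(m-1)}\le|\mathcal P|^dm^{O(m)}.$$
The last step uses $|\mathcal P|^d\le2^{m^2}$. Part 1 now follows from (3) and (4).

For part 2, shrink the remaining subgraph to the edges that carry flow. Each of these edges lies on a shortest path, so every origin–destination path formed from them is shortest. The resulting set of paths is tight. There are at most $2^m$ such sets, so the argument applies with $2^m$ in place of $|\mathcal P|^d$. ∎

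### 4.2 Obtaining $D^{\rm BP}$

The breakpoint $D_M$ can be obtained by convex programming [1, Section 4.2]. The horizon is harder to obtain, even when all paths are listed explicitly.

**Theorem 4.5** *(Hardness):* For networks with three vertices and rational data encoded in binary, it is NP-hard to decide whether BP occurs at a given demand $D\ge D_M$. It is also NP-hard to approximate $\log(2+D^{\rm BP})$ within any constant factor.

*Proof.* Take a SUBSET SUM instance with positive integers $c_1,\dots,c_\ell$ of total $\Sigma$, and with an integer target $0<c_0<\Sigma$. Fix an integer $r\ge6$ and put $\theta=c_0/\Sigma-\Sigma^{-r}$.

Join the origin to a middle vertex by edges $e_1,\dots,e_\ell$ with costs $y/c_i$. Join the middle vertex to the destination by edges $e'$ and $e''$ with costs $(1-\theta)y$ and $\theta y+1$. All slopes are at least $1/(2\Sigma)$. For $D\ge\Sigma$, the WE sends $c_iD/\Sigma$ over $e_i$ and $\theta D+1$ over $e'$, and all paths have equal cost. Thus $D_M\le\Sigma$. Also $p_{e_i}=c_i/\Sigma$ and $p_{e'}=\theta$.

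For $J\subseteq[\ell]$, let $S_J$ consist of the paths $(e_i,e')$ with $i\in J$ and the paths $(e_i,e'')$ with $i\notin J$.

Suppose that $\sum_{i\in J}c_i=c_0$. For $D\ge\Sigma$, the WE edge flow lies in $D\operatorname{conv}S_J$ exactly when $D=\Sigma^r$. Hence $V_{S_J}-V_{\mathcal P}$ is positive on $[\Sigma,\Sigma^r)$ and zero at $\Sigma^r$. Its derivative $\lambda_{S_J}-\lambda$ is then negative at points arbitrarily close to $\Sigma^r$. So $D^{\rm BP}\ge\Sigma^r$, and by Proposition 4.3, BP occurs at $4\Sigma^3$.

Suppose that no subset sums to $c_0$, and let $p\notin\operatorname{aff}S$. There are two cases.

- If $S$ avoids some $e_i$, the functional $y_{e_i}$ vanishes on $S$.
- If $S$ covers every $e_i$, it covers each exactly once, since otherwise $\operatorname{aff}S=\operatorname{aff}\mathcal P$. Then $S=S_J$ for some $J$, and $\sum_{i\in J}y_{e_i}-y_{e'}$ vanishes on $S$.

In both cases the functional has Euclidean norm at most $\Sigma$ and absolute value at least $1/(2\Sigma)$ at $p$. Therefore $\operatorname{dist}_\alpha(p,\operatorname{aff}S)\ge(2\Sigma)^{-1/2}/(2\Sigma^2)$, while $\|\beta\|_{1/\alpha}\le(2\Sigma)^{1/2}$. Lemma 4.2 excludes BP at every $D\ge4\Sigma^3$.

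Thus BP occurs at $4\Sigma^3$ exactly for yes-instances. Moreover, $\log(2+D^{\rm BP})$ is at least $r\log\Sigma$ for yes-instances and at most $6\log\Sigma$ for no-instances. As $r$ is arbitrary, both claims follow. ∎

## 5 Braess's paradox in long chains: A sharp threshold

The *chain with $n$ stages* consists of $n$ pairs of parallel links in series. In stage $i$, the upper link costs $\alpha_iy+\beta_i$ and the lower link costs $\alpha_i'y+\beta_i'$. Removing an edge cannot lower the cost of its stage, so edge removal never helps. Our main result describes path removal.

**Theorem 5.1** *(The horizon of a random chain):* Fix $\bar\alpha>1$, $K_0>0$, and a probability law on $[0,1]$ that is not a point mass. Let all $4n$ coefficients be independent. Assume that each slope takes values in $[1,\bar\alpha]$ with density at most $K_0$, and that each intercept has the given law.

Then $D_M\le1$. Moreover, there is a constant $C$ such that, for all large $n$, the following hold with probability at least $1-e^{-n^{1/4}}$.

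1. For every $D\in[1,\,2^{n^2-Cn^{7/4}}]$ we have $\lambda(D)>\lambda^{\rm opt}(D)$ and
$$\lambda^*(D)-\lambda^{\rm opt}(D)\le Cn^{-1/4}\big(\lambda(D)-\lambda^{\rm opt}(D)\big).$$
2. For every $D\ge2^{n^2}$ we have $\lambda^*(D)=\lambda(D)$.

In particular, on this event $2^{n^2-Cn^{7/4}}\le D^{\rm BP}\le2^{n^2}$.

For the chain, $|\mathcal P|^d=2^{n(n+1)}$, so the exponent in part 1 of Theorem 4.4 is asymptotically attained. Part 3 of that theorem shows that the density assumption matters: integer slopes in $[1,\bar\alpha]$ give $D^{\rm BP}\le2^{O(n\log n)}$.

In the rest of this section, slopes lie in $[1,\bar\alpha]$, intercepts lie in $[0,1]$, and $n$ is large. Implied constants depend only on the fixed parameters. We put
$$k=\lceil n^{3/4}\rceil,\qquad\omega=\lceil n^{2/3}\rceil.$$

### 5.1 Reduction to the geometry of the cube

Describe a flow by $z\in[0,1]^n$, where $z_i$ is the share of the demand on the upper link of stage $i$. Paths become the vertices of the cube. Put
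$$w_i=\alpha_i+\alpha_i',\qquad g_i=\beta_i'-\beta_i,\qquad u_i=g_i/w_i.$$
In these coordinates, $\alpha$-distances between unit flows become $w$-distances, and the heavy-traffic flow is given by $p_i=\alpha_i'/w_i$. Define
$$z(D)=p+u/D.$$

Completing squares shows that, up to terms independent of $z$, the potential is $\frac{D^2}2\|z-z(D)\|_w^2$ and the average cost is $D\|z-z(2D)\|_w^2$. For $D\ge1$, the point $z(D)$ lies in the cube and gives all paths equal cost. Hence $D_M\le1$, the WE is $z(D)$, and the social optimum is $z(2D)$.

The WE $z_S$ of a modified game is the $w$-projection of $z(D)$ onto $\operatorname{conv}S$. For $D\ge1$ we therefore have
$$\lambda_S(D)-\lambda^{\rm opt}(D)=D\|z_S-z(2D)\|_w^2,\qquad \lambda(D)-\lambda^{\rm opt}(D)=\frac{\|u\|_w^2}{4D}\ge\frac{|g|^2}{8\bar\alpha D}.\tag{5}$$
We look for a set $S$ that makes this projection land near $z(2D)$.

**Definition 5.2** *(Decomposable points):* Let $g\in[-1,1]^n$. A point $z$ is *$(g,\delta)$-decomposable* if there are a nonempty set $S\subseteq\{0,1\}^n$ and a vector $h\in\mathbb R^n$ such that
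$$h\cdot x\text{ is constant on }S,\qquad|h-g|\le5\sqrt k,\qquad\operatorname{dist}(z,\operatorname{conv}S)\le\delta.\quad\bullet$$

**Lemma 5.3** *(Decomposable optima can nearly be enforced):* If $D\ge1$ and $z(2D)$ is $(g,2/D)$-decomposable, then $\lambda^*(D)-\lambda^{\rm opt}(D)=O(k/D)$.

*Proof.* Take $S$ and $h$ as in the definition, and $z^*\in\operatorname{conv}S$ with $|z^*-z(2D)|\le2/D$. Let $\zeta_i=h_i/(2Dw_i)$. Then $\langle\zeta,x-z^*\rangle_w=0$ for all $x\in S$, so $z^*+\zeta$ projects onto $z^*$.

Since $z(D)=z(2D)+u/(2D)$, we have $\|z(D)-z^*-\zeta\|_w=O(\sqrt k/D)$. Projection onto a convex set is nonexpansive, so $\|z_S-z^*\|_w=O(\sqrt k/D)$. Now apply (5). ∎

### 5.2 Decomposing a random point

In this subsection, $g\in[-1,1]^n$ is an arbitrary fixed vector, and $\kappa\in(0,\frac14]$ and $K\ge1$ are constants. Fix a partition
$$[n]=I\cup B\cup A_1\cup A_2,\qquad |B|=|A_1|=|A_2|=k,\qquad N:=|I|=n-3k.$$
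Put $A=A_1\cup A_2$. Let $\nu\in\mathbb Z^A$ equal $1$ on $A_1$ and $\omega$ on $A_2$. Define $G\in\mathbb Z^I$ by $G_i=\lfloor\omega g_i\rfloor$. Call $z$ *balanced* if
$$|g_I\cdot(z_I-\tfrac12\mathbf 1)|\le\omega.$$

**Proposition 5.4** *(Random balanced points are decomposable):* There is a constant $C=C(\kappa,K)$ such that the following holds for large $n$. Let $z$ have independent coordinates in $[\kappa,1-\kappa]$ with densities at most $K$. The probability that $z$ is balanced but not $(g,2^{-n^2+Cn^{7/4}})$-decomposable is at most $e^{-\sqrt n}$.

We first prove two deterministic lemmas.

**Lemma 5.5** *(Rounding):* Let $\|c\|_\infty\le H$ with $H>0$. Every point $y$ of a unit cube is a convex combination of vertices $x$ with $|c\cdot(x-y)|<H$.

*Proof.* Each extreme point of the section of the cube by $\{y':c\cdot y'=c\cdot y\}$ has at most one fractional coordinate. It is a convex combination of the vertices obtained by rounding that coordinate up and down. ∎

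The second lemma uses the coordinates in $A$ to turn an integer-valued function of moderate range into an exact linear equation.

**Lemma 5.6** *(Completion):* Let $z\in[\kappa,1-\kappa]^n$ and $z'=z_{I\cup B}$. Suppose that $X\subseteq\{0,1\}^{I\cup B}$ and $\varphi(x)=c\cdot x+c_0$ satisfy the following conditions:

- (a) $z'\in\operatorname{conv}X$, and $\varphi$ is integer-valued on $X$;
- (b) $|\varphi(x)-\varphi(z')|\le\kappa k\omega-1$ for all $x\in X$;
- (c) $\|c_I-\omega g_I\|_\infty\le1$ and $|c_B|\le\omega\sqrt k$;
- (d) the number $r=\varphi(z')+\nu\cdot z_A$ satisfies $|r|\le1$.

Then $z$ is $(g,|r|/n)$-decomposable.

*Proof.* Let
$$S=\{(x,y)\in X\times\{0,1\}^A:\varphi(x)+\nu\cdot y=0\},\qquad h=(c,\nu)/\omega.$$
The linear function defined by $h$ is constant on $S$. By (c),
$$|h-g|\le\sqrt n/\omega+\sqrt k+\sqrt{2k}+\sqrt{3k}\le5\sqrt k.$$

Let $\mathbf 1_{A_2}$ be the indicator vector of $A_2$, and define the affine map
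$$y(x)=z_A-\frac{\varphi(x)+\nu\cdot z_A}{k\omega}\,\mathbf 1_{A_2}.$$
It satisfies $\varphi(x)+\nu\cdot y(x)=0$. For $x\in X$, conditions (b) and (d) give $y(x)\in[0,1]^A$. We claim that $(x,y(x))\in\operatorname{conv}S$.

First round the coordinates in $A_2$ at random, preserving their means, by Lemma 5.5 with the vector $\mathbf 1$. This changes $\nu\cdot y$ by a mean-zero amount $e$ with $|e|<\omega$. Compensate by subtracting $e/k$ from every coordinate in $A_1$. These coordinates stay in $[0,1]$, because $\omega\le\kappa k$.

The coordinates in $A_1$ now have an integer sum, by (a). Lemma 5.5 therefore rounds them without changing that sum. We obtain a random element of $S$ with mean $(x,y(x))$, which proves the claim.

Since $y(\cdot)$ is affine, $(z',y(z'))\in\operatorname{conv}S$. The distance from this point to $z$ is $|r|/(\omega\sqrt k)\le|r|/n$. ∎

**Corollary 5.7** *(Coarse decomposition):* Every $z\in[\kappa,1-\kappa]^n$ is $(g,1/n)$-decomposable.

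*Proof.* Take $\varphi(x)=G\cdot x_I-\lfloor G\cdot z_I+\nu\cdot z_A\rfloor$. Obtain $X$ from Lemma 5.5 with $c=(G,0)$ and $H=\omega$, and apply Lemma 5.6. ∎

Before proving Proposition 5.4, we explain the idea. To reach precision about $2^{-n^2}$, we search among congruences whose $N$ coefficients have nearly $n$ bits each. Such a congruence typically has only $2^{o(n)}$ solutions among the vertices. As with random sets of that size [18], we can expect their convex hull to contain a point near the center of the cube, but not $z$.

We therefore write $z_I$ as a mixture of $k$ planted vertices and a point $q$ near the center. We then use only linear forms that are constant on the planted vertices modulo a prime, which costs $O(kn)$ bits. Two coordinates in $B$ distinguish the two parts of the mixture and supply a free integer parameter.

*Proof of Proposition 5.4.*

*Step 1: Choosing the mixing weight.* Let $L_0=\lceil1/\kappa\rceil+1$ and $\tau_0=1/(2KL_0^2)$. Among any $L_0$ coordinates of $z$, two differ by at most $\kappa$. With probability at least $\frac12$, no two of them are closer than $\tau_0$. Apply this to disjoint groups in $B$. Except with probability $2^{-\lfloor k/L_0\rfloor}$, there are $a,b\in B$ with
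$$\tau:=z_a-z_b\in[\tau_0,\kappa].$$
From now on we condition on such a value of $z_B$, and fix $a$ and $b$.

*Step 2: Planting vertices.* Suppose that $z$ is balanced. The point $\bar z=(z_I-\frac\tau2\mathbf 1)/(1-\tau)$ lies in $[0,1]^I$ and satisfies $|g_I\cdot(\bar z-z_I)|\le\omega$.

Sample $v_1,\dots,v_k\in\{0,1\}^I$ independently from the product measure with mean $\bar z$, and let $\bar v$ be their average. By Hoeffding's inequality, the bounds
$$\|\bar v-\bar z\|_\infty\le n^{-1/4},\qquad|g_I\cdot(v_j-\bar z)|\le\omega\quad(j\in[k])$$
fail with probability at most $2ne^{-2n^{1/4}}+2ke^{-2n^{1/3}}<1$. Fix the lexicographically first tuple $\mathbf v=(v_1,\dots,v_k)$ that satisfies them. Given $z_B$, this tuple depends only on $z_I$. Define $q$ by
$$z_I=(1-\tau)\bar v+\tau q.\tag{6}$$
We have $q-\frac12\mathbf 1=\frac{1-\tau}\tau(\bar z-\bar v)$ and $q-z_I=\frac{1-\tau}\tau(z_I-\bar v)$. Therefore
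$$\|q-\tfrac12\mathbf 1\|_\infty\le\frac{n^{-1/4}}{\tau_0},\qquad|g_I\cdot(v_j-z_I)|\le2\omega,\qquad|g_I\cdot(q-z_I)|\le\frac{2\omega}{\tau_0}.\tag{7}$$

*Step 3: For most congruences, the solutions surround $q$.* Let $\mu$ be the product measure on $\{0,1\}^I$ with mean $q$. By (7), $\max_x\mu(x)\le2^{-n+C_1k}$ for an integer $C_1=C_1(\kappa,K)$. Fix a prime $Q$, not depending on $z$, with
$$2^{n-(C_1+2)k-1}\le Q\le2^{n-(C_1+2)k}.$$
All congruences below are modulo $Q$. Define
$$\Xi=\{\xi\in[Q]^I:\xi\cdot(v_j-v_1)\equiv0\text{ for all }j\in[k]\},$$
so that $|\Xi|\ge Q^{N-k}$. Let
$$Y=\{x\in\{0,1\}^I:|g_I\cdot(x-q)|\le\omega\}.$$
Hoeffding's inequality gives $\mu(Y)\ge1-1/(20n)$. For $\xi\in\Xi$ and $t\in\mathbb Z$, put
$$Y_{\xi,t}=\{x\in Y:\xi\cdot(x-v_1)+t\equiv0\}.$$
Call $(\xi,t)$ *good* if $q\in\operatorname{conv}Y_{\xi,t}$, and *bad* otherwise. We claim that at most a fraction $\epsilon=800n^42^{-k}$ of the pairs $(\xi,t\bmod Q)$ are bad.

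Choose the pair uniformly at random. Each $x\in Y$ belongs to $Y_{\xi,t}$ with probability $1/Q$. Let $U$ be the span of the vectors $v_j-v_1$ over $\mathbb F_Q$. If $x-x'\notin U$, then $\xi\cdot(x-x')$ is uniform modulo $Q$, so the events for $x$ and $x'$ are independent. A coset of $U$ contains at most $2^k$ cube vertices, because its points are determined by a suitable set of $\dim U$ coordinates.

Consequently, for any function $\psi$ with $|\psi|\le1$, the sum
$$Z_\psi=Q\sum_{x\in Y_{\xi,t}}\mu(x)\psi(x)$$
has mean within $1/(20n)$ of $\mathbb E_\mu\psi$, and variance at most $Q2^k\max_x\mu(x)\le2^{-k}$.

Apply this to the $2N^2$ functions
$$\psi_{i,s,j}(x)=\mathbf 1[x_i=s]\,(x_j-q_j),\qquad i,j\in I,\quad s\in\{0,1\}.$$
Their $\mu$-means are $0$ for $j\ne i$, and $(2s-1)q_i(1-q_i)$ for $j=i$. By (7), $q_i(1-q_i)\ge\frac15$. Chebyshev's inequality shows that, except with probability $\epsilon$, all the sums $Z_{\psi_{i,s,j}}$ are within $1/(10n)$ of these values.

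Suppose that this happens and that the pair is bad. By separation, there is $\theta$ with $\|\theta\|_\infty=1$ and $\theta\cdot(x-q)\le0$ on $Y_{\xi,t}$. Choose $i$ and $s$ with $\theta_i=2s-1$. Then
$$0\ge\sum_{j\in I}\theta_jZ_{\psi_{i,s,j}}\ge\tfrac15-\tfrac1{10},$$
a contradiction. This proves the claim.

*Step 4: There are many near relations.* Write $G\cdot z_I+\nu\cdot z_A=\ell+\sigma$ with $\ell\in\mathbb Z$ and $\sigma\in[0,1)$. A coordinate in $A_1$ enters this sum with coefficient one. Hence, given $z_I$, the variable $\sigma$ has density at most $K$. The joint density of $(z_I,\sigma)$ is at most $K^{N+1}$. Set
$$\delta=2^{3kn}Q^{-(N-k)}=2^{-n^2+O(n^{7/4})}.$$
Call $(\xi,t)\in\Xi\times\mathbb Z$ a *hit* if
$$|\xi\cdot(z_I-v_1)+Q\sigma+t\tau|\le\tau\delta.\tag{8}$$
Since $\delta<\frac12$, each $\xi$ occurs in at most one hit. We claim that there are more than $\delta|\Xi|$ hits, except with probability $2^{-kn}$.

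The set $\Xi$ and the notion of a hit make sense for any tuple $\mathbf v$ of $k$ vertices. Fix such a tuple and a value of $\sigma$. For the moment, let $z_I$ be uniform on $[0,L]^I$, where $L=\tau\lceil1/\tau\rceil\in[1,2]$. Then $z_I/\tau$ is uniform modulo one, so each $\xi$ occurs in a hit with probability $2\delta$.

If $\xi$ and $\xi'$ are linearly independent over $\mathbb R$, then $(\xi\cdot z_I/\tau,\ \xi'\cdot z_I/\tau)$ is uniform on the two-dimensional torus, as all its nontrivial Fourier coefficients vanish. The corresponding events are then independent. Each $\xi$ is proportional to at most $Q$ elements of $\Xi$.

The number of hits thus has mean $2\delta|\Xi|$ and variance at most $2\delta Q|\Xi|$. By Chebyshev's inequality, the set of points $z_I\in[0,1]^I$ with at most $\delta|\Xi|$ hits has Lebesgue measure at most
$$2^N\frac{2Q}{\delta|\Xi|}\le2^{N+1}Q\,2^{-3kn}.$$
Now return to the true law of $(z_I,\sigma)$, and take a union bound over all tuples. There are at most $2^{kn}$ of them, so the total failure probability is at most $(2K)^{N+1}Q\,2^{-2kn}\le2^{-kn}$. This covers the tuple chosen in Step 2 and proves the claim.

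*Step 5: Some hit is good.* Condition on a balanced $z_I$. This fixes $\mathbf v$, $q$, $\Xi$ and the bad pairs, while $\sigma$ remains random. A given pair is a hit with probability at most $2K\tau\delta/Q$.

For a given $\xi$, inequality (8) confines $t$ to a fixed interval of length at most $Q/\tau+1$. This interval contains at most $1/\tau+2\le2/\tau$ integers from each residue class modulo $Q$. By Step 3, the expected number of bad hits is at most
$$\epsilon|\Xi|Q\cdot\frac2\tau\cdot\frac{2K\tau\delta}Q=4K\epsilon\,\delta|\Xi|.$$
By Markov's inequality, there are fewer than $\delta|\Xi|$ bad hits, except with probability $4K\epsilon$. Together with Steps 1 and 4, this bounds the probability that $z$ is balanced and has no good hit by
$$2^{-\lfloor k/L_0\rfloor}+2^{-kn}+4K\epsilon\le e^{-\sqrt n}.$$

*Step 6: A good hit yields a decomposition.* Let $(\xi,t)$ be a good hit. Define $X=X_0\cup X_1\subseteq\{0,1\}^{I\cup B}$ by
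$$X_0=\{x:x_I\in\{v_1,\dots,v_k\},\ x_a=x_b\},\qquad X_1=\{x:x_I\in Y_{\xi,t},\ x_a=1,\ x_b=0\},$$
and put
$$\varphi(x)=G\cdot x_I-\ell+\frac{\xi\cdot(x_I-v_1)+t(x_a-x_b)}Q.$$
We check the four conditions of Lemma 5.6.

(a) The function $\varphi$ is integer-valued on $X_0$ because $\xi\in\Xi$, and on $X_1$ by the definition of $Y_{\xi,t}$. Consider the two points that agree with $z$ on $B\setminus\{a,b\}$ and whose $(I,a,b)$-coordinates are
$$\Big(\bar v,\ \frac{z_b}{1-\tau},\ \frac{z_b}{1-\tau}\Big)\qquad\text{and}\qquad(q,1,0).$$
The first lies in $\operatorname{conv}X_0$, since $z_b+\tau\le1$. The second lies in $\operatorname{conv}X_1$, since the pair is good. By (6), their mixture with weights $1-\tau$ and $\tau$ is $z'$.

(b) Inequality (8) gives $|t|/Q=O(n)$. By (7) and the definition of $Y$, we have $|g_I\cdot(x_I-z_I)|=O(\omega)$ on $X$. Hence $|\varphi(x)-\varphi(z')|=O(\omega^2+n)=O(n^{4/3})$, whereas $k\omega\ge n^{17/12}$.

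(c) For $i\in I$, the coefficient $G_i+\xi_i/Q$ is within $1$ of $\omega g_i$. Also $|c_B|=\sqrt2|t|/Q=O(n)$, whereas $\omega\sqrt k\ge n^{25/24}$.

(d) By (8), $|r|=|\xi\cdot(z_I-v_1)+Q\sigma+t\tau|/Q\le\delta$.

Lemma 5.6 now shows that $z$ is $(g,\delta)$-decomposable. ∎

### 5.3 Proof of Theorem 5.1

We showed in Section 5.1 that $D_M\le1$. Put $\kappa=1/(4\bar\alpha)$ and $K=8\bar\alpha^2K_0$. For $T\in[2,\infty]$, with $z(\infty)=p$, we have
$$z_i(T)=\frac{\alpha_i'+g_i/T}{\alpha_i+\alpha_i'}\in[\kappa,1-\kappa],\qquad-\frac{\partial z_i(T)}{\partial\alpha_i}\ge\frac1{8\bar\alpha^2}.$$
Given the intercepts, the coordinates of $z(T)$ are therefore independent with densities at most $K$.

*Part 1.* The variables $g_i^2$ are i.i.d. in $[0,1]$ with positive mean. The variables $g_i(p_i-\frac12)$ are independent, have mean zero, and lie in $[-\frac12,\frac12]$. By Hoeffding's inequality, except with probability $e^{-\Omega(n^{1/3})}$,
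$$|g|^2=\Omega(n)\qquad\text{and}\qquad|g_I\cdot(p_I-\tfrac12\mathbf 1)|\le\omega-1.$$
On this event, $z(2T)$ is balanced for every $T\ge n$, because $0\le g_I\cdot u_I\le n/2$.

Let $D_{\max}=2^{n^2-Cn^{7/4}}$, with $C$ from Proposition 5.4. There are $O(n^3)$ grid points $T_j=n(1+1/n)^j$ in $[n,D_{\max}]$. Apply Proposition 5.4 to each $z(2T_j)$, conditionally on the intercepts. Except with additional probability $O(n^3)e^{-\sqrt n}$, all these points are $(g,1/D_{\max})$-decomposable.

For $D\in[n,D_{\max}]$, let $T_j$ be the largest grid point not exceeding $D$. Then
$$|z(2D)-z(2T_j)|\le\frac{|u|}{2nD}\le\frac1D,$$
so $z(2D)$ is $(g,2/D)$-decomposable. For $D\in[1,n]$, the same conclusion follows from Corollary 5.7. Lemma 5.3 and (5) now give, for all $D\in[1,D_{\max}]$,
$$\lambda^*(D)-\lambda^{\rm opt}(D)=O(n^{3/4}/D),\qquad\lambda(D)-\lambda^{\rm opt}(D)=\Omega(n/D).$$
Enlarging $C$ if necessary proves part 1.

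*Part 2.* Suppose that BP occurs at some $D\ge2^{n^2}$. We have $w_i\ge2$ and $\|\beta\|_{1/\alpha}\le\sqrt{2n}$. By Lemma 4.2, $p$ is within Euclidean distance $\sqrt n\,2^{-n^2}$ of a proper affine subspace spanned by cube vertices. That subspace lies in a hyperplane spanned by $n$ vertices, and there are at most $\binom{2^n}n\le2^{n^2}/n!$ such hyperplanes.

The unit normal of a hyperplane has a coordinate of absolute value at least $n^{-1/2}$. Conditioning on the other coordinates shows that $p$ is this close to a given hyperplane with probability at most $2Kn2^{-n^2}$. Thus part 2 fails with probability at most $2K/(n-1)!$.

For large $n$, the failure probabilities sum to less than $e^{-n^{1/4}}$. ∎

By (5), the saving in part 1 is of order $n/D$, against a WE cost of order $nD$. It is a constant fraction of the cost at bounded demand, and its relative size decays like $D^{-2}$ over the whole range.

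## 6 Conclusion

For affine costs with positive slopes, the path version of Braess's paradox can persist far beyond the last breakpoint. It does so only when the heavy-traffic flow nearly satisfies a linear relation that a removal of paths can impose. Detecting the paradox is NP-hard even with three vertices. In the random chains of Theorem 5.1, with high probability, path removal recovers almost the whole efficiency loss at every demand from $1$ to $2^{(1-o(1))n^2}$, and none of it from $2^{n^2}$ on.

Two questions remain open. We do not know which other network families attain the bound $|\mathcal P|^{(1+o(1))d}$. Also, our argument at very large demands only proves that a suitable set of paths exists. It would be interesting to know up to which demand such a set can be found in polynomial time.
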